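\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\allowdisplaybreaks

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Sharp residual bounds and an update rule for the Newton-Shamanskii iteration for M/G/1-type and GI/M/1-type Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Newton-Shamanskii iteration for the matrix $G$ or $R$ of a structured Markov chain reuses each factorization of the Fr\'echet derivative for several steps. We determine what $K$ factorizations and $T$ steps can guarantee, in exact arithmetic, for the residual weighted by the stationary distribution of the phases. For every chain with an irreducible phase process, an explicit rule for updating the derivative divides the residual of the zero initial guess by at least $\sum_{i=0}^K\binom Ti$. The factor does not depend on the block size, the degree or the drift. It is best possible: on a quadratic equation whose size grows with the factor, no method that starts from zero and forms linear combinations of residuals and Newton corrections does better. Cycle lengths $n_k$ fixed in advance guarantee exactly $\prod_k(n_k+1)$, which is smaller when $2\le K<T$. We also characterize, up to scaling, all residual sequences of the iteration by linear inequalities.

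\vspace{2mm} \noindent \textbf{Keywords}: Markov chains, Newton-Shamanskii iteration, Minimal nonnegative solution, Worst-case complexity.
\end{abstract}

\section{Introduction}

We begin with notation. Inequalities between real matrices or vectors are understood entry by entry, $I$ is the identity matrix, and $e$ is the column vector of ones. Throughout, $A_0,\dots,A_N$ are nonnegative $m\times m$ matrices whose sum $A$ is stochastic and irreducible, and $p>0$ is the stationary probability vector of $A$. Matrices are measured in the norm
\begin{equation}\label{norm}
\|X\|=\sum_{i,j}p_i|x_{ij}|.
\end{equation}
Thus $\|X\|=p^TXe$ for $X\ge0$, and $\|X\|\le\|X\|_\infty\le\|X\|/\min_ip_i$.

A state of an M/G/1-type Markov chain consists of a level and one of $m$ phases. Away from the boundary, the block $A_v$ contains the probabilities of changing the level by $v-1$. In a GI/M/1-type chain the change is $1-v$. The two kinds of chain are analysed through the minimal nonnegative solutions of
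\begin{equation}\label{eqG}
G=\sum_{v=0}^NA_vG^v
\end{equation}
and
\begin{equation}\label{eqR}
R=\sum_{v=0}^NR^vA_v,
\end{equation}
respectively \cite{BLM,Neuts}. The drift is $\rho=p^T\sum_vvA_ve$. The matrix $G$ is substochastic, and it is stochastic if $\rho<1$. We place no restriction on $\rho$.

Newton's iteration for these equations was studied by Latouche \cite{Latouche}, and a fast implementation is due to P\'erez, Telek and Van Houdt \cite{PTV}. Guo \cite{GuoQBD,Guo} applied Shamanskii's variant \cite{Sham}, in which the $k$th derivative is kept for $n_k$ steps, and proved monotone convergence for $\rho\ne1$. The theorem in \cite{Guo} gives no rate and leaves the numbers $n_k$ free. The classical way to choose them is local: a cycle of $n$ steps has order $n+1$ at a nonsingular solution, and one maximizes an efficiency index \cite{Brent,Kelley}. Global bounds for Newton's method on monotone polynomial systems, including quasi-birth-death equations, are given in \cite{EKL,EWY,SEY}. They concern the forward error and depend on the dimension and the coefficients. Gleich, Lim and Yu \cite{GLY} have a dimension-free residual bound for third-order multilinear PageRank with damping below $1/2$, where the residual norm obeys a scalar recurrence. In smooth optimization, global bounds with periodically updated Hessians appear in \cite{DCJ}, and bounds tight up to logarithmic factors for convex problems in \cite{ZCLZ}.

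In this paper we ask how much $K$ factorizations and $T$ steps can guarantee for all chains at once, and when the factorizations should be made. For the residual in the norm \eqref{norm} and the zero initial guess, the answer is a reduction by exactly
\begin{equation}\label{binom}
\binom T0+\binom T1+\cdots+\binom TK.
\end{equation}
For instance, $8$ factorizations and $40$ steps reduce this residual by more than $10^8$ for every chain. The factor is achieved by a rule that looks only at residual norms (Theorem \ref{thm:rule}). It cannot be improved by any other choice of update times, nor by relaxation, line searches or extrapolation (Theorem \ref{thm:lower}). Cycle lengths fixed in advance guarantee exactly $\prod_k(n_k+1)$, and the possible residual sequences form an explicit polyhedral cone (Theorems \ref{thm:fixed} and \ref{thm:curves}).

All results are in exact arithmetic. They concern the residual; the consequence \eqref{forward} for the forward error needs $\rho<1$. The lower bound allows $m$ to grow with \eqref{binom} and applies to the class of methods defined in Section 2, which does not contain cyclic reduction or the shift technique.

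Several ideas come from elsewhere. Newton iterates are known to count trees by their Strahler number \cite{EKL2,PSS}. For $n_k=1$ our basic inequality reflects the fact that a Horton-Strahler stream is formed from at least two streams of the preceding order; see \cite{KZ}. The lower bound is a linear span argument of the kind used in optimization \cite{Nesterov}, and the question of attainable residual sequences is modelled on the one for GMRES \cite{GPS}. The numbers \eqref{binom} and their recurrence are familiar from the egg-dropping puzzle.

Section 2 describes the iteration and the update rule. Sections 3 and 4 treat GI/M/1-type chains and low-rank transitions. The theorems are stated and proved in Section 5. Section 6 contains examples, and Section 7 concludes.

\section{Newton-Shamanskii Iteration with a Budget}

Write Eq.~\eqref{eqG} as
\[
\mathcal G(X)=\Phi(X)-X=0,\qquad \Phi(X)=\sum_{v=0}^NA_vX^v.
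\]
The Fr\'echet derivatives are
\[
\Phi'_X(H)=\sum_{v=1}^N\sum_{j=0}^{v-1}A_vX^jHX^{v-1-j},\qquad \mathcal G'_X(H)=\Phi'_X(H)-H.
\]
Call $X$ \emph{admissible} if $0\le X\le G$ and $\mathcal G(X)\ge0$. The zero matrix is admissible. From an admissible $X_0$, the Newton-Shamanskii iteration makes the \emph{steps}
\begin{equation}\label{step}
\mathcal G'_Z(H_t)=-\mathcal G(X_t),\qquad X_{t+1}=X_t+H_t,\qquad t=0,1,\dots.
\end{equation}
An \emph{update} sets $Z$ equal to the current iterate and factorizes $\mathcal G'_Z$. The factorization at $X_0$ counts as the first update. The steps that use one factorization form a \emph{cycle}. If the cycles have lengths $n_0,n_1,\dots$, the outer iterates of \cite{Guo} are $G_k=X_{n_0+\cdots+n_{k-1}}$. We put
\[
\mu_t=\|\mathcal G(X_t)\|.
\]
As in \cite{EKL}, we avoid a nonsingularity assumption by taking
\begin{equation}\label{series}
H_t=\sum_{j\ge0}(\Phi'_Z)^j\bigl(\mathcal G(X_t)\bigr).
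\end{equation}
By Lemma \ref{lem:step} the series converges and solves \eqref{step}. It is therefore the usual correction whenever $\mathcal G'_Z$ is nonsingular.

With the Schur method of \cite{PTV}, an update costs $O(m^4+Nm^3)$ operations and a step costs $O(Nm^3)$, so the two should be counted separately. A \emph{budget} is a finite nonempty set $\mathcal B$ of pairs of positive integers such that
\[
(t,k)\in\mathcal B,\quad 1\le t'\le t,\quad 1\le k'\le k\quad\Longrightarrow\quad(t',k')\in\mathcal B.
\]
A run with $t$ steps and $k$ updates is \emph{within the budget} if $(t,k)\in\mathcal B$ or $t=0$. For integers $a,b\ge0$ define
\begin{equation}\label{rec}
F_{a,b}=\begin{cases}F_{a+1,b}+F_{a+1,b+1}&\text{if }(a+1,b+1)\in\mathcal B,\\ 1&\text{otherwise,}\end{cases}
\end{equation}
and let $F=F_{0,0}$. By Pascal's rule, the solution of \eqref{rec} is
\[
F_{a,b}=1+\sum_{\substack{t,k\ge1\\(a+t,\,b+k)\in\mathcal B}}\binom{t-1}{k-1}.
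\]
Hence $F$ is the number of sequences $(n_0,\dots,n_{k-1})$ that the budget can afford, including the empty one. For the budget $\{t\le T,\ k\le K\}$ we get
\[
F_{a,b}=\sum_{i=0}^{K-b}\binom{T-a}{i}\qquad(a\le T,\ b\le K),
\]
and $F$ is the number \eqref{binom}.

\medskip\noindent\textbf{Update rule.} Set $\varepsilon=\mu_0/F$ and $t=k=0$, and repeat the following.
\begin{enumerate}
\item If $\mu_t\le\varepsilon$, stop.
\item If $\mu_t\le\varepsilon F_{t,k}$, update the derivative at $X_t$ and increase $k$ by one.
\item Make the step \eqref{step} and increase $t$ by one.
\end{enumerate}
The customary test updates the derivative when the residual falls too slowly \cite{Kelley}. This rule updates it when the residual has fallen far enough for the remaining budget to be certain to suffice.

\medskip
We shall compare the rule with a wider class of methods. A \emph{span method} keeps a list of matrices, initially containing only $0$, and begins with an update at $0$. It has two operations.
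\begin{itemize}
\item An update chooses $Z$ in the linear span of the list, with $\mathcal G'_Z$ nonsingular, and factorizes $\mathcal G'_Z$.
\item A step chooses finitely many matrices $Y$ in the span and then appends their residuals $\mathcal G(Y)$. After this it may, any number of times, append $(\mathcal G'_Z)^{-1}(Y')$, where $Y'$ is in the current span and $\mathcal G'_Z$ has already been factorized.
\end{itemize}
The output is any matrix in the span. All choices, including the order of the operations, may depend on $A_0,\dots,A_N$ in any way. The class contains \eqref{step} from $X_0=0$ with nonsingular derivatives and arbitrary update times. It also contains the variants with double steps, line searches or Anderson acceleration.

\section{The Case of GI/M/1-Type Chains}

Let $\Delta=\operatorname{diag}(p)$ and $X^\sharp=\Delta^{-1}X^T\Delta$. The blocks $A_v^\sharp$ form Ramaswami's dual \cite{Ram}. Their sum is stochastic and irreducible, and they have the same $p$ and $\rho$ as the blocks $A_v$. The map $X\mapsto X^\sharp$ is a linear, order-preserving involution that reverses products, so
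\[
\Bigl(\sum_vX^vA_v-X\Bigr)^\sharp=\sum_vA_v^\sharp(X^\sharp)^v-X^\sharp.
\]
It thus carries Newton-Shamanskii iterations and span methods for Eq.~\eqref{eqR} to those for the dual Eq.~\eqref{eqG}. It also preserves the norm, since
\[
\|X^\sharp\|=\sum_{i,j}p_i\,p_i^{-1}|x_{ji}|\,p_j=\|X\|.
\]
The four theorems of Section 5 therefore hold for Eq.~\eqref{eqR} with the same constants.

\section{The Case of Low-Rank Transitions}

For low-rank downward transitions, the method of \cite[Section 3]{Guo} computes the iterates \eqref{step} in factored form, and our results apply directly. For low-rank local and upward transitions, the methods of \cite{PTV} and \cite[Section 4]{Guo} compute $U=\sum_{v\ge1}A_vG^{v-1}$ from a different equation,
\begin{equation}\label{eqU}
\Psi(X)-X=0,\qquad\Psi(X)=\sum_{v=1}^NA_v\bigl((I-X)^{-1}A_0\bigr)^{v-1}.
\end{equation}
Whenever we discuss this equation we assume that $I-U$ is nonsingular, as its formulation requires. Then $G=(I-U)^{-1}A_0$ and $\Psi(U)=U$.

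The matrix $U$ is substochastic, so its spectral radius is less than one. Hence $\Psi$ is a power series in the entries of $X$ with nonnegative coefficients, convergent in a neighbourhood of $\{0\le X\le U\}$. Moreover, $U$ is the only solution in this set. Indeed, if $X$ is such a solution, then $Y=(I-X)^{-1}A_0\ge0$ satisfies $Y=A_0+XY=\Phi(Y)$. Thus $Y\ge G$, and $X=\sum_{v\ge1}A_vY^{v-1}\ge U$. The derivative at the solution is
\begin{equation}\label{dPsi}
\Psi'_U(H)=\sum_{v=2}^N\sum_{j=0}^{v-2}A_vG^j(I-U)^{-1}HG^{v-1-j}.
\end{equation}

The four theorems of Section 5 also hold with $\Psi$ and $U$ in place of $\Phi$ and $G$. Besides the facts just noted, the proofs need only Lemma \ref{lem:key}(b) and Lemma \ref{lem:forestU}.

\section{Convergence Analysis}

\subsection{Preliminary}

The first lemma is the reason for using the norm \eqref{norm}. Its proof rests on a standard factorization; see \cite{BLM}. Put
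\[
M(X)=\sum_{v=1}^NA_v\sum_{j=0}^{v-1}X^j,\qquad q^T=p^T\bigl(I-M(G)\bigr).
\]

\begin{lemma}\label{lem:key}
We have $q\ge0$ and $q^TG=q^T$. For every $H\ge0$,
\begin{itemize}
\item[(a)] $\|\Phi'_G(H)\|\le\|H\|-q^THe\le\|H\|$;
\item[(b)] $\|\Psi'_U(H)\|\le\|H\|$, provided $I-U$ is nonsingular.
\end{itemize}
\end{lemma}

\begin{proof}
Since $M(X)(I-X)=A-\Phi(X)$ and $p^TA=p^T$,
\begin{equation}\label{factor}
p^T\bigl(I-M(X)\bigr)(I-X)=p^T\mathcal G(X).
\end{equation}
Taking $X=G$ gives $q^TG=q^T$.

For $0<z\le1$ let $G(z)$ be the limit of $Y_0=0$, $Y_{i+1}=z\Phi(Y_i)$, so that $G(1)=G$. The matrices $Y_i$ have row sums at most $z$, are continuous in $z$, and are nondecreasing in both $i$ and $z$. Exchanging two monotone limits shows that $G(z)\to G$ as $z\uparrow1$. For $z<1$ we have $(I-G(z))^{-1}\ge0$ and $\mathcal G(G(z))=(1-z)\Phi(G(z))\ge0$. By \eqref{factor}, $p^T(I-M(G(z)))\ge0$, and $q\ge0$ follows in the limit.

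As $Ge\le e$, we have $p^T\Phi'_G(H)e\le p^TM(G)He$, which is (a). In the same way, \eqref{dPsi} gives
\[
p^T\Psi'_U(H)e\le p^T\bigl(M(G)-U\bigr)(I-U)^{-1}He=p^THe-q^T(I-U)^{-1}He,
\]
which implies (b).
\end{proof}

Because $\Phi$ has nonnegative coefficients, $\Phi'_X(H)$ is nonnegative and nondecreasing in $X$ for $0\le X\le G$ and $H\ge0$. We need the following refinement.

\begin{lemma}\label{lem:taylor}
If $0\le X\le X+D\le G$, then $Q=\Phi(X+D)-\Phi(X)-\Phi'_X(D)$ satisfies
\[
Q\ge0,\qquad\Phi'_X(D)+2Q\le\Phi'_G(D).
\]
In particular, $\Phi'_X(D)\le\Phi(X+D)-\Phi(X)\le\Phi'_G(D)$.
\end{lemma}

\begin{proof}
Expand $\Phi(X+sD)=\sum_jC_js^j$, where $C_j\ge0$. Then $\Phi'_X(D)=C_1$, $Q=\sum_{j\ge2}C_j$, and $\sum_jjC_j=\Phi'_{X+D}(D)\le\Phi'_G(D)$.
\end{proof}

The next lemma is the monotonicity result of \cite{Guo} in the series form of \cite{EKL}. We include the proof because $\rho=1$ is allowed here.

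\begin{lemma}\label{lem:step}
Let $X$ be admissible and $0\le Z\le X$. Then $H=\sum_{j\ge0}(\Phi'_Z)^j(\mathcal G(X))$ converges, and
\begin{itemize}
\item[(a)] $H\ge0$ and $\mathcal G'_Z(H)=-\mathcal G(X)$;
\item[(b)] $\mathcal G(X+H)=\Phi(X+H)-\Phi(X)-\Phi'_Z(H)$;
\item[(c)] $X+H$ is admissible.
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $E=G-X\ge0$ satisfies
\[
E=\mathcal G(X)+\Phi(G)-\Phi(X)\ge\mathcal G(X)+\Phi'_Z(E).
\]
By induction, all partial sums of the series are at most $E$. Its terms are nonnegative, so it converges, with $0\le H\le E$ and $H=\mathcal G(X)+\Phi'_Z(H)$. This proves (a), and substitution gives (b). The right-hand side of (b) is nonnegative by Lemma \ref{lem:taylor} and $Z\le X$, which proves (c).
\end{proof}

\subsection{Decrease of the residual}

All our upper bounds follow from the next lemma. It says in particular that the residuals produced during a cycle add up to no more than the residual at its start.

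\begin{lemma}\label{lem:main}
Let $X_0$ be admissible, and let the update times be arbitrary. Then
\begin{equation}\label{mono}
\mu_{t+1}\le\mu_t\qquad\text{for all }t.
\end{equation}
If a cycle starts at $X_a$ and $X_b$, $b>a$, is computed in that cycle, then
\begin{equation}\label{main}
\mu_b+\sum_{t=a+1}^b\mu_t\le\mu_a.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:step} the iterates are admissible and nondecreasing, so $\mu_t=p^T\mathcal G(X_t)e$. Lemma \ref{lem:taylor} gives
\[
\mathcal G(X_{t+1})\le\mathcal G(X_t)+\Phi'_G(H_t)-H_t.
\]
Multiplying by $p^T$ and $e$ and using Lemma \ref{lem:key} proves \eqref{mono}.

Let $D=X_b-X_a$, and let $Q$ be as in Lemma \ref{lem:taylor} with $X=X_a$. Summing Lemma \ref{lem:step}(b) over the steps from $X_a$ to $X_b$, all of which have $Z=X_a$, we obtain
\[
\sum_{t=a+1}^b\mathcal G(X_t)=\Phi(X_b)-\Phi(X_a)-\Phi'_{X_a}(D)=Q.
\]
Also $\mathcal G(X_b)=\mathcal G(X_a)+\Phi'_{X_a}(D)+Q-D$. Adding the two identities yields
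\begin{align*}
\mathcal G(X_b)+\sum_{t=a+1}^b\mathcal G(X_t)&=\mathcal G(X_a)+\Phi'_{X_a}(D)+2Q-D\\
&\le\mathcal G(X_a)+\Phi'_G(D)-D.
\end{align*}
Lemma \ref{lem:key} now gives \eqref{main}.
\end{proof}

\begin{theorem}\label{thm:fixed}
For every admissible $X_0$ and all cycle lengths $n_0,n_1,\dots$, the iterates increase to $G$, and
\begin{equation}\label{product}
\|\mathcal G(G_K)\|\le\frac{\|\mathcal G(X_0)\|}{(n_0+1)(n_1+1)\cdots(n_{K-1}+1)}\qquad(K\ge1).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{mono}, the left-hand side of \eqref{main} is at least $(b-a+1)\mu_b$. Applying this to each cycle gives \eqref{product}. The iterates increase to a limit between $0$ and $G$. The limit has zero residual, so it equals $G$.
\end{proof}

Thus $n+1$, the local order of a cycle, is also a global reduction factor. The proof is wasteful unless the residual is constant after the first step of a cycle. But in that event the cycle could have been ended earlier. The update rule exploits this.

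\begin{theorem}\label{thm:rule}
For every budget $\mathcal B$ and every admissible $X_0$, the update rule of Section 2 stops within the budget at an admissible matrix $X_t$ with
\[
\|\mathcal G(X_t)\|\le\|\mathcal G(X_0)\|/F.
\]
\end{theorem}

\begin{proof}
We may assume $\mu_0>0$. Since $F\ge2$ and $\mu_0=\varepsilon F_{0,0}$, the rule begins with an update.

Consider any update, made at $X_a$ after $k$ earlier updates. Then $\varepsilon<\mu_a\le\varepsilon F_{a,k}$. Hence $F_{a,k}>1$, and so $(a+1,k+1)\in\mathcal B$. Let $b>a$ be the largest integer with $(b,k+1)\in\mathcal B$. Then $F_{b,k}=1$, and repeated use of \eqref{rec} gives
\[
F_{a,k}=1+\sum_{t=a+1}^bF_{t,k+1}.
\]
Suppose that the rule neither stops nor updates at any of $X_{a+1},\dots,X_b$. Then these matrices are computed in one cycle, $\mu_b>\varepsilon$, and $\mu_t>\varepsilon F_{t,k+1}$ for $a<t\le b$. By \eqref{main},
\[
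\mu_a\ge\mu_b+\sum_{t=a+1}^b\mu_t>\varepsilon F_{a,k},
\]
a contradiction. So the cycle ends at some $X_t$ with $(t,k+1)\in\mathcal B$. This holds for every cycle and $\mathcal B$ is finite, so the rule stops within the budget. At that point $\mu_t\le\varepsilon=\mu_0/F$.
\end{proof}

For Eq.~\eqref{eqG} with $\rho<1$, these theorems also bound a forward error. In this case $Ge=e$ gives $q^Te=1-\rho$, so $g=q/(1-\rho)$ is a stationary probability vector of $G$. If $X$ is admissible and $E=G-X$, then $\mathcal G(X)\ge E-\Phi'_G(E)$ by Lemma \ref{lem:taylor}. Lemma \ref{lem:key}(a) then shows that
\begin{equation}\label{forward}
g^T(G-X)e\le\frac{\|\mathcal G(X)\|}{1-\rho}.
\end{equation}

\subsection{Optimality}

The extremal chains walk through trees. A \emph{tree} here is finite and rooted, and each node $x$ is either a leaf or an internal node with two ordered children $x'$ and $x''$. The nodes are listed in preorder: first $x$, then the subtree of $x'$, then the subtree of $x''$.

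Take finitely many trees $w$, with $|w|$ nodes each, and weights $\lambda_w>0$ such that $\sum_w\lambda_w|w|=1$. Put $\Lambda=\sum_w\lambda_w$. The \emph{forest chain} has all the nodes as its phases. The phase moves from each node to the next node of the same tree. From the last node of a tree, it moves to the root of $w$ with probability $\lambda_w/\Lambda$. Moves out of leaves are placed in $A_0$, moves out of internal nodes are placed in $A_2$, and $A_1=0$.

Let $\epsilon_x^T$ be the row of $A$ belonging to the last node of the subtree of $x$. It is the distribution of the phase that follows this subtree. For a real function $f$ on the nodes, let $[f]$ be the matrix whose row $x$ is $f(x)\epsilon_x^T$, and define
\[
(\phi f)(x)=\begin{cases}1&\text{if $x$ is a leaf,}\\f(x')f(x'')&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:forest}
For a forest chain, $A$ is irreducible and $\rho<1$. Moreover:
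\begin{itemize}
\item[(a)] $\|[f]\|=\sum_w\lambda_w\sum_{x\in w}|f(x)|$;
\item[(b)] $\Phi([f])=[\phi f]$, and $\Phi'_{[z]}([f])=[u]$, where $u=0$ at leaves and $u(x)=z(x')f(x'')+f(x')z(x'')$ at internal nodes;
\item[(c)] if $f$ vanishes at the root of $w$, then $\sum_{x\in w}|(\phi f)(x)-f(x)|\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Every phase leads to every root, and so to every phase. The vector with $p_x=\lambda_w$ for $x\in w$ is stationary, which gives (a). A tree has $(|w|-1)/2$ internal nodes, so $\rho=1-\Lambda<1$.

If $x$ is a leaf, row $x$ of $A_0$ is $\epsilon_x^T$. If $x$ is internal, row $x$ of $A_2$ is the unit vector at $x'$, $\epsilon_{x'}$ is the unit vector at $x''$, and $\epsilon_{x''}=\epsilon_x$. Hence row $x$ of $A_2[f]^2$ is $f(x')f(x'')\epsilon_x^T$. This proves the first identity in (b), and the second follows by differentiation.

For (c), let $\theta(s)=\max(0,1-|s|)$. This function is $1$-Lipschitz, $\theta(1)=0$, and $\theta(s_1s_2)\le\theta(s_1)+\theta(s_2)$. The last property follows from $1-r_1r_2\le(1-r_1)+(1-r_2)$ with $r_i=\min(|s_i|,1)$. Therefore
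\[
\theta(f(x))\le|(\phi f)(x)-f(x)|+\theta(f(x'))+\theta(f(x'')),
\]
where the last two terms are omitted at a leaf. Sum over $x\in w$ and use $\theta(0)=1$.
\end{proof}

The analogous chains for Eq.~\eqref{eqU} need a few more phases.

\begin{lemma}\label{lem:forestU}
For any weighted forest there are a chain with $N=2$, $A$ irreducible, $\rho<1$ and $I-U$ nonsingular, and a linear map $f\mapsto[f]$, such that Lemma \ref{lem:forest}(a) holds up to a constant positive factor and Lemma \ref{lem:forest}(b) holds for $\Psi$.
\end{lemma}

\begin{proof}
Add a phase $\bar x$ for each internal node and a phase $\bar w$ for each tree. Define lists by $L(x)=(x)$ for a leaf and $L(x)=(x,L(x'),L(x''),\bar x)$ otherwise. In the tree $w$ the phase runs through the list of the root and then $\bar w$, after which it moves to a root as before. Place moves out of leaves in $A_1$, moves out of internal nodes in $A_2$, and moves out of barred phases in $A_0$. Then $A$ is irreducible, and $p_x$ is proportional to $\lambda_w$ for $x\in w$. Each tree lowers the level by one, so $\rho<1$.

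Let row $x$ of $[f]$ be $f(x)$ times the unit vector of the phase that follows $L(x)$, and let the barred rows be zero. This matrix is nilpotent. For an internal node $x$, row $x'$ of $(I-[f])^{-1}$ has the entries $1$, $f(x')$, $f(x')f(x'')$ in the positions $x'$, $x''$, $\bar x$, and zeros elsewhere. Hence
\[
\Psi([f])=A_1+A_2(I-[f])^{-1}A_0=[\phi f].
\]
Finally, $G$ is the first passage matrix to the next lower level \cite{Neuts}, and from $x'$ this passage ends with the move out of $\bar x$. Thus $U=A_1+A_2G=[1]$, which is nilpotent.
\end{proof}

We now show that a single chain is hard for all update times and all span methods.

\begin{theorem}\label{thm:lower}
For every budget $\mathcal B$ there is a chain with $N=2$, $\rho<1$ and fewer than $3F$ phases on which the output $Y$ of every span method within the budget satisfies
\[
\|\mathcal G(Y)\|\ge\|\mathcal G(0)\|/F.
\]
\end{theorem}

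\begin{proof}
Build one tree whose nodes carry types $(a,b)$. The root has type $(0,0)$. A node of type $(a,b)$ is a leaf if $(a+1,b+1)\notin\mathcal B$. Otherwise its first child has type $(a+1,b)$ and its second child has type $(a+1,b+1)$. By \eqref{rec} the tree has $F$ leaves. Its forest chain has $2F-1$ phases, and the chain of Lemma \ref{lem:forestU} has $3F-1$. All nodes have the same stationary probability $\lambda$, and $\|\mathcal G(0)\|=\lambda F$.

For $t,k\ge1$, let $V_{t,k}$ be the linear space of all $[f]$ such that $f$ vanishes at every node whose type $(a,b)$ satisfies
\begin{equation}\label{blocked}
(a+t,b+k)\in\mathcal B.
\end{equation}
Put $V_{t,k}=\{0\}$ if $t=0$ or $k=0$. Since $\mathcal B$ is closed downwards, these spaces increase with $t$ and $k$. We claim that for $t,k\ge1$:
\begin{itemize}
\item[(i)] $\mathcal G(Y)\in V_{t,k}$ for every $Y\in V_{t-1,k}$;
\item[(ii)] $\mathcal G'_Z$ maps $V_{t,k}$ into itself for every $Z\in V_{t-1,k-1}$.
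\end{itemize}

Let $x$ be a node whose type satisfies \eqref{blocked}. Then $(a+1,b+1)\in\mathcal B$, so $x$ is internal.

If $[f]\in V_{t-1,k}$, then $f(x)=f(x')=0$. This is trivial for $t=1$. For $t>1$ it holds because $(a+t-1,b+k)$ and $(a+t,b+k)$ lie in $\mathcal B$. Hence $(\phi f-f)(x)=0$, which proves (i).

If $[z]\in V_{t-1,k-1}$, then $z(x')=z(x'')=0$. This is trivial if $t=1$ or $k=1$. Otherwise it holds because $(a+t,b+k-1)$ and $(a+t,b+k)$ lie in $\mathcal B$. The function $u$ of Lemma \ref{lem:forest}(b) therefore vanishes at $x$, which proves (ii).

It follows by induction that after $t$ steps and $k$ updates the list of a span method lies in $V_{t,k}$. An update does not change the list. Suppose that step $t$ is made after $k$ updates. Before the step the list lies in $V_{t-1,k}$, so the new residuals lie in $V_{t,k}$ by (i). Every available factorization was chosen after at most $t-1$ steps and $k-1$ updates, so its point $Z$ lies in $V_{t-1,k-1}$. By (ii), the finite-dimensional space $V_{t,k}$ is invariant under $\mathcal G'_Z$, and hence under its inverse. This completes the induction.

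For a run within the budget, the output is thus $Y=[f]$ with $f$ vanishing at the root. Lemma \ref{lem:forest} gives $\|\mathcal G(Y)\|\ge\lambda=\|\mathcal G(0)\|/F$.
\end{proof}

Forest chains are sparse. For the iteration \eqref{step} on Eq.~\eqref{eqG}, however, the constant $F$ cannot be improved by requiring $A_0,A_1,A_2>0$. To see this, note that $\mathcal G'_{[z]}$ is nonsingular. If $\mathcal G'_{[z]}(H)=0$, the rows of $H$ vanish at leaves and satisfy $H_x=z(x')H_{x''}+H_{x'}[z]$ at internal nodes, so $H=0$. Now replace $A_v$ by $(1-\tau)A_v+\tau ee^T/(3m)$ for $v=0,1,2$. The budget allows only finitely many sequences of cycle lengths, and for each of them the residual norms are continuous at $\tau=0$.

\subsection{Attainable residual sequences}

The last theorem shows that Lemma \ref{lem:main} contains every restriction on the relative residuals.

\begin{theorem}\label{thm:curves}
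Fix cycle lengths $n_0,\dots,n_{K-1}$ with sum $T$, and let $\nu_0>0$ and $\nu_1,\dots,\nu_T\ge0$. The following statements are equivalent:
\begin{itemize}
\item[(a)] for some chain and some admissible $X_0$, the vector $(\mu_0,\dots,\mu_T)$ is a positive multiple of $(\nu_0,\dots,\nu_T)$;
\item[(b)] the numbers $\nu_t$ satisfy \eqref{mono} and \eqref{main};
\item[(c)] statement (a) holds with $N=2$, $\rho<1$ and $X_0=0$.
\end{itemize}
In particular, for any cycle lengths some chain attains equality in \eqref{product} with a nonzero residual.
\end{theorem}

\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Lemma \ref{lem:main}. Assume (b). Let $S$ be the last index with $\nu_S>0$. Let $\sigma(t)\le t$ be the index at which the cycle containing the step from $X_t$ to $X_{t+1}$ starts.

We first choose numbers $\pi_{t,j}\ge0$, for $0\le t<S$ and $\sigma(t)\le j\le t$, such that
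\[
\sum_j\pi_{t,j}=\nu_{t+1},\qquad\sum_t\pi_{t,j}\le\nu_j-\nu_{j+1}.
\]
Regard $\nu_j-\nu_{j+1}\ge0$ as the capacity of the index $j$, and treat $t=0,1,\dots$ in turn. When $t$ is reached, with $a=\sigma(t)$, the unused capacity of the indices $a,\dots,t$ is
\[
\nu_a-\nu_{t+1}-\sum_{i=a+1}^t\nu_i.
\]
By \eqref{main} with $b=t+1$ this is at least $\nu_{t+1}$, so the choice is possible. Put $r_j=\nu_j-\nu_{j+1}-\sum_t\pi_{t,j}\ge0$ for $j<S$, and $r_S=\nu_S$.

Next define random trees $\mathcal T_0,\dots,\mathcal T_S$, where $\mathcal T_j$ has height $j$. The tree $\mathcal T_0$ is a leaf. To form $\mathcal T_{t+1}$, choose $j$ with probability $\pi_{t,j}/\nu_{t+1}$, and attach independent copies of $\mathcal T_t$ and $\mathcal T_j$ to a new root, in this order. Give each tree $w$ of height $j\le S$ the weight $\lambda_w=r_j\Pr(\mathcal T_j=w)$, and discard the trees of weight zero. Give each node the weight of the tree that contains it.

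We claim that, for $w$ of height $j$, the nodes whose subtree is a copy of $w$ have total weight $\nu_j\Pr(\mathcal T_j=w)$. This is clear for $j=S$. Let $j<S$ and assume the claim for greater heights. A node of height $j$ is a root, or the first child of a node of height $j+1$, or the second child of a node of some height $t+1>j$. The three cases contribute
\[
\Bigl(r_j+\nu_{j+1}+\sum_t\pi_{t,j}\Bigr)\Pr(\mathcal T_j=w)=\nu_j\Pr(\mathcal T_j=w),
\]
as claimed. In particular, the nodes of height $j$ have total weight $\nu_j$ for $0\le j\le T$. Rescale the weights so that $\sum_w\lambda_w|w|=1$, and take the forest chain.

Let $h(x)$ be the height of the subtree of $x$. We show by induction that $X_t=[1_{h<t}]$, which is true for $X_0=0$. If it holds up to $t$, then Lemma \ref{lem:forest}(b) gives $\mathcal G(X_t)=[1_{h=t}]$. By construction, no node has one child of height $t$ and the other of height less than $\sigma(t)$. Hence $\Phi'_{X_{\sigma(t)}}([1_{h=t}])=0$, and \eqref{series} gives $H_t=[1_{h=t}]$. This completes the induction. By Lemma \ref{lem:forest}(a), the numbers $\mu_t=\|[1_{h=t}]\|$ are proportional to the $\nu_t$, which proves (c).

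For the final assertion, take $\nu_t=\nu_a/(n_k+1)$ for $a<t\le a+n_k$, where $a=n_0+\cdots+n_{k-1}$. This sequence satisfies (b).
\end{proof}

\section{Examples}

The examples below are exact calculations; we report no floating-point experiments.

\medskip\noindent\textbf{Example 1.} For the budget $\{t\le T,\ k\le K\}$, the table lists the guaranteed reduction factors. Newton's iteration is limited to $K$ steps by its $K$ factorizations. Each entry is sharp by Theorem \ref{thm:lower} or \ref{thm:curves}.
\begin{center}
\begin{tabular}{rr|rrr}
$K$&$T$&Newton&best fixed $n_k$&update rule\\\hline
2&20&4&121&211\\
4&40&16&14\,641&102\,091\\
5&50&32&161\,051&2\,369\,936\\
8&40&256&1\,679\,616&100\,146\,724
\end{tabular}
\end{center}
The rule has a strictly better guarantee than all fixed cycle lengths whenever $2\le K<T$. Indeed, \eqref{binom} counts all sets of at most $K$ of the $T$ steps, whereas $\prod_k(n_k+1)$ counts those formed by taking at most one step from each cycle. If $K<T$, then some cycle has two steps or some step is unused, so a set of size at most two is missed.

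\medskip\noindent\textbf{Example 2.} Suppose that an update costs as much as $c>0$ steps, and take the budget $\{t+ck\le C\}$ with $C\ge1+c$. Then $F_{a,b}=\eta(C-a-cb)$, where $\eta(s)=1$ for $s<1+c$ and $\eta(s)=\eta(s-1)+\eta(s-1-c)$ otherwise. Let $\xi>1$ solve
\[
\xi^{c+1}=\xi^c+1.
\]
Induction gives $\xi^{s-1-c}<\eta(s)\le\xi^s$ for $s\ge0$. So the rule reaches a relative residual $\delta<1$ at a cost of at most $\log_\xi(1/\delta)+1+c$, and no span method can guarantee this at a cost below $\log_\xi(1/\delta)$.

With fixed cycle lengths, the best guaranteed factor per unit cost is $\max_n(n+1)^{1/(n+c)}$. This is less than $\xi$, because $\xi^{n+c}=\xi^c+\sum_{j=0}^{n-1}\xi^j>n+1$. For $c=1$ the factors are $\sqrt2$ for Newton's iteration, $3^{1/3}$ for the best fixed length, and $(1+\sqrt5)/2$ for the rule.

\medskip\noindent\textbf{Example 3.} Let $A_0=A_2=ee^T/(2m)$ and $A_1=0$, so that $\rho=1$. From $X_0=0$ we get $X_t=(1-d_t)ee^T/m$ and $\mu_t=d_t^2/2$. In a cycle starting at $X_a$,
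\[
d_{t+1}=d_t-\frac{d_t^2}{2d_a}.
\]
Newton's iteration divides the residual by $4$ in each step. For every $m$, it therefore needs at least $\frac12\log_2(1/\delta)$ updates to reach a relative residual $\delta$. By Theorem \ref{thm:fixed}, cycles of length $n=\lceil m/N\rceil$ need at most $\lceil\log(1/\delta)/\log(n+1)\rceil$ updates on any chain. With the Schur method, such a cycle still costs only $O(m^4+Nm^3)$ operations. For $m\gg N$ and small $\delta$, reusing the derivative thus improves the worst-case operation count by a factor of order at least $\log(m/N)$.

\medskip\noindent\textbf{Example 4.} The chain of Theorem \ref{thm:lower} is large, but for the iteration \eqref{step} a slightly weaker bound needs few phases. Given $K,n\ge1$, we construct a chain with $N=2$, $\rho<1$ and $m=K+1$ such that, for $X_0=0$ and all cycle lengths $n_k\le n$,
\begin{equation}\label{small}
\|\mathcal G(G_K)\|\ge\tfrac14\,(3n+3)^{-K}\,\|\mathcal G(0)\|.
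\end{equation}
With $n=T$, this shows that for fixed $K$ the order $T^K$ of \eqref{binom} cannot be improved even among chains with $K+1$ phases.

Put $\omega=3n+3$ and $\alpha=\omega/(1+\omega)$. The phases are $0,\dots,K$, and $j^+=\min(j+1,K)$. From phase $0$ the chain goes down one level and enters phase $1$. From phase $j\ge1$ it goes up one level and enters phase $j-1$ with probability $\alpha$. Otherwise it goes down one level and enters phase $j^+$.

Let $d_j=p_j(A_0e)_j$. Detailed balance gives $d_{j-1}=p_j\alpha=\omega d_j$ for $j\ge1$. Hence
\[
1-\rho=p^T(A_0-A_2)e=d_K>0,\qquad\|\mathcal G(0)\|=\sum_jd_j\le\tfrac65\,\omega^Kd_K.
\]
Consider matrices whose row $j$ is $f_j$ times the unit vector at $j^+$. The map $\Phi$ preserves this form, sending $f_0$ to $1$ and $f_j$ to $1-\alpha+\alpha f_{j-1}f_j$. All iterates therefore have this form, with $0\le f_j\le1$. The matrix $G$ has all $f_j=1$, and $g$ is the unit vector at $K$.

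We claim that $1-f_j\ge1/3$ in $G_j$. This holds for $j=0$. Assume it for $j-1$, and let $u_s$ and $y_s$ be the values of $f_{j-1}$ and $f_j$ after $s$ steps of the cycle starting at $G_{j-1}$. Admissibility gives $(1-\alpha u_0)y_0\le1-\alpha$, and \eqref{step} gives
\begin{align*}
(1-\alpha u_0)y_{s+1}&=1-\alpha+\alpha(u_s-u_0)y_s+\alpha(u_{s+1}-u_s)y_0\\
&\le1-\alpha+\alpha(1-u_0)y_s.
\end{align*}
Therefore $1-y_s\ge\gamma^{s+1}$, where
\[
\gamma=\frac{\alpha(1-u_0)}{1-\alpha u_0}=\frac{\omega(1-u_0)}{1+\omega(1-u_0)}\ge\frac{n+1}{n+2}.
\]
For $s\le n$ we have $\gamma^{s+1}>1/3$, and the claim follows. By \eqref{forward}, $\|\mathcal G(G_K)\|\ge d_K/3$, which implies \eqref{small}.

\section{Conclusions}

In the stationary-weighted norm, the residuals of the Newton-Shamanskii iteration satisfy two families of linear inequalities, and up to scaling nothing else restricts them. These inequalities lead to an update rule whose guaranteed reduction factor equals the number of sequences of cycle lengths that the budget can afford. No span method has a better guarantee over all chains. The same results hold for the equations for $R$ and, when $I-U$ is nonsingular, for $U$. We have not determined the best guarantee when the number of phases is fixed and the number of updates grows.

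\end{document}
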